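# The Least Constraint Tightening for Robust Online Control of Linear Systems with Small Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust controllers based on online convex optimization measure their regret against the best steady state in a tightened constraint set. We determine how much tightening is necessary when arbitrary nonlinear state feedback is allowed. For every stabilizable linear system with compact convex state and input constraints around the origin, we give the exact answer to first order in the size of the disturbance. For polytopic constraints, small disturbances, and a condition that involves only real positive zeros and delays, the least tightening is exactly the disturbance accumulated during the dead time. An explicit controller, started at rest, attains it with regret linear in the path length and the disturbance magnitudes. For one active constraint without zeros on the unit circle, we characterize when linear feedback is optimal to first order, when it loses a bounded factor, and when its loss is unbounded.

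## I. INTRODUCTION

Online convex optimization (OCO) provides controllers for plants whose cost functions change over time and are revealed only afterwards. Several such controllers also enforce hard constraints [1]–[4]. In particular, Nonhoff, Al Torshan and Müller [1] combine gradient descent with a reference governor. They obtain robust constraint satisfaction and a dynamic regret that is linear in the path length of the optimal steady states and in the accumulated disturbance.

The optimal steady states in [1] are taken from a set that has been tightened by a robust positively invariant (RPI) set of a linear closed loop. The regret does not record the cost of this tightening, which is paid at every step, even if no disturbance occurs. When the regret bound is sublinear and the constraints are active, it is the dominant loss. This raises the question of which part of the tightening is unavoidable.

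In process control, the same quantity is called the back-off [5]. It can be reduced by optimizing over linear [6] or structured nonlinear [7] feedback laws. Its smallest value is encoded in the maximal robust control invariant set [8], but that set is the limit of a recursion and does not show which properties of the plant matter. For linear feedback, the answer is given by $\ell_1$-optimal control, in which every non-minimum-phase zero imposes a constraint [9]. Nonlinear feedback brings no benefit in some $\ell_1$ problems [10] and a strict benefit in others [11].

A related line of research concerns one-sided constraints without disturbances. There, real positive eigenvalues and zeros are known to obstruct controllability [12], [13] and sign-definite responses [14]. Zeros of the active constraints also govern the stability of safety filters [15]. These works do not quantify a robust tightening.

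In this work, we study linear systems with measured state, compact convex state and input constraints, and disturbances in $\sigma\mathcal W$. We prove three results that are, to our knowledge, new.

1. For polytopic constraints satisfying a condition on real zeros (Assumption 3) and all sufficiently small $\sigma$, only the dead time requires tightening. An explicit controller, started at rest, achieves the regret bound of [1] against this largest possible benchmark. It needs no invariant set and no extra margin (Theorem 1). The condition is necessary if the active constraints are linearly independent and the disturbance acts in all state directions (Corollary 1).
2. With no condition on the zeros, we determine the least tightening to first order in $\sigma$ (Theorem 2).
3. For one active constraint without zeros on the unit circle, simple tests on one polynomial decide whether linear feedback is first-order optimal for all disturbance channels, optimal up to a factor, or arbitrarily worse (Theorem 3).

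Section II states the problem, Section III presents the controller, and Section IV contains the analysis. Section V gives examples, and Section VI concludes.

*Notation:* $h_{\mathcal W}(a):=\max_{w\in\mathcal W}a^\top w$. The Minkowski sum is $\oplus$ and convolution is $*$. The normal cone of a convex set $\mathcal E$ at $e$ is $N_{\mathcal E}(e)$. Sequences start at $t=0$, $\ell^1$ denotes the summable ones, and $(\mathsf E\lambda)_t:=\lambda_{t+1}$. We set $0^0:=1$. The symbol $\lesssim$ hides a constant independent of the horizon and of the cost and disturbance sequences.

## II. SETTING

Consider a stabilizable plant after the substitution $u_t=Kx_t+v_t$ with a stabilizing gain $K$:
$$x_{t+1}=Ax_t+Bv_t+B_ww_t,\qquad y_t=Cx_t+Dv_t+D_ww_t. \tag{1}$$
The disturbance satisfies $w_t\in\sigma\mathcal W$ with $\sigma\ge0$. A controller chooses $v_t$ as an arbitrary function of $x_t$ and the past, so fixing $K$ is no restriction. It is *safe* if $y_t\in\mathcal Y$ for all $t$ and all disturbance sequences.

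**Assumption 1.** $A$ is Schur stable. The sets $\mathcal Y$ and $\mathcal W$ are compact and convex, with $0$ in their interiors. The matrix $[C\ \ D]$ has full column rank.

The rank condition, which is not imposed in [1], says that the constraints bound all states and inputs. These bounds may be arbitrarily loose.

Let $S:=(I-A)^{-1}B$. The impulse responses are $G_0:=D$, $G_t:=CA^{t-1}B$ and $H_0:=D_w$, $H_t:=CA^{t-1}B_w$. We write $G(\theta):=\sum_tG_t\theta^t$ in the delay variable $\theta=1/z$, so non-minimum-phase zeros satisfy $|\theta|<1$.

**Definition 1.** A pair $(x,v)$ is *admissible for* a set $\mathcal C$ if, for all $w\in\sigma\mathcal W$, the successor state lies in $\mathcal C$ and the output lies in $\mathcal Y$. The set $\mathcal C$ is *robust control invariant* (RCI) if each of its points belongs to such a pair. Let $\mathcal C_\sigma$ be the union of all RCI sets and $\mathcal Z_\sigma$ the set of pairs admissible for it. The set of *sustainable references* is
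$$\mathcal S_\sigma:=\{r:(Sr,r)\in\mathcal Z_\sigma\}.$$

In particular, $\mathcal S_0=\{r:G(1)r\in\mathcal Y\}$. We use three elementary facts.

* **(F1)** Closures of RCI sets are RCI, because admissible inputs are bounded. A convex combination of RCI sets is RCI for the same combination of their disturbance levels. Hence $\mathcal C_\sigma$, $\mathcal Z_\sigma$ and $\mathcal S_\sigma$ are compact and convex, and $\Gamma:=\{(x,\sigma):\sigma\ge0,\ x\in\mathcal C_\sigma\}$ is convex.
* **(F2)** The states reachable under a safe controller form an RCI set. Hence every safe controller keeps $(x_t,v_t)\in\mathcal Z_\sigma$.
* **(F3)** The input $v\equiv0$ is safe for small $x_0$ and $\sigma$. Hence there is $c_*>0$ such that $\Gamma$ contains all $(x,\sigma)$ with $\|x\|\le c_*$ and $0\le\sigma\le c_*$, and $\mathcal Y$ contains the ball of radius $c_*$.

For comparison, let $\mathcal S^{\rm lin}_\sigma$ be the set of $r$ such that
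$$G(1)r+\sigma\bigoplus_{t\ge0}(H+G*Q)_t\mathcal W\subseteq\mathcal Y \tag{2}$$
for some $Q\in\ell^1$ with $Q_0=0$. These references are sustained by the linear law $v=r+Q*w$, so $\mathcal S_\sigma^{\rm lin}\subseteq\mathcal S_\sigma$. The set $\mathcal S_\sigma^{\rm lin}$ covers RPI tightening for any static or dynamic linear time-invariant gain, even one chosen separately for each $r$. It contains the tightened set of [1].

The cost $L_t(x,v)$ is revealed after $v_t$ is chosen.

**Assumption 2.** The costs $L_t$ are uniformly Lipschitz on $\{(x,v):Cx+Dv\in\mathcal Y\}$. The steady-state costs $L_t^s(r):=L_t(Sr,r)$ are $\alpha_v$-strongly convex with $l_v$-Lipschitz gradients on $\mathcal S_0$.

Given a compact convex benchmark set $\mathcal B\subseteq\mathcal S_0$, let $\eta_t$ minimize $L_t^s$ over $\mathcal B$, and let $P_T:=\sum_{t=1}^T\|\eta_t-\eta_{t-1}\|$. The guarantee of [1] has the form
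$$\mathcal R_T:=\sum_{t=0}^T\big(L_t(x_t,v_t)-L^s_t(\eta_t)\big)\le c_0+c_\eta P_T+c_w\sum_{t=0}^{T-1}\|w_t\|. \tag{3}$$
Our goal is to find the largest $\mathcal B$ for which a safe controller can satisfy (3).

## III. ROBUST OCO-BASED CONTROL WITH DEAD-TIME TIGHTENING

In this section, $\mathcal Y=\{y:f_i^\top y\le1\ \forall i\}$ is a polytope. The controller rests as close to the constraints as the dead time allows. After a disturbance or a reference change, it briefly retreats from the nearby constraints.

### A. Constraint tightening

Let $g_{i,t}:=f_i^\top G_t$ and $g_i(\theta):=f_i^\top G(\theta)$. Let $d_i$ be the first index with $g_{i,d_i}\ne0$, with $d_i:=0$ if $g_i\equiv0$. Define
$$\tau_i:=\sum_{t=0}^{d_i}h_{\mathcal W}(H_t^\top f_i),\qquad \mathcal S_\sigma^{\rm dt}:=\{r:g_i(1)r\le1-\sigma\tau_i\ \ \forall i\}.$$
If $(x_0,v_0)=(Sr,r)$, then $f_i^\top y_{d_i}=g_i(1)r+\sum_{t\le d_i}f_i^\top H_tw_{d_i-t}$, whatever the later inputs are. Therefore
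$$\mathcal S_\sigma\subseteq\mathcal S_\sigma^{\rm dt}. \tag{4}$$
This is a worst-case analogue of the minimum-variance benchmark [16]. Let $I(r):=\{i:g_i(1)r=1\}$ and $\tilde g_i(\theta):=\theta^{-d_i}g_i(\theta)$.

**Assumption 3.** $\mathcal Y$ is a polytope. For every $r\in\mathcal S_0$ and $\theta\in[0,1)$, the only solution $\nu\ge0$ of $\sum_{i\in I(r)}\nu_i\tilde g_i(\theta)=0$ is $\nu=0$.

It suffices to check the vertices of $\mathcal S_0$. The same property holds automatically at $\theta=1$, because $g_i(1)r=1$ for $i\in I(r)$. The assumption permits all negative and complex zeros. It also permits positive zeros whose directions have entries of both signs.

### B. Design of the governor

By compactness, there is $\beta\in(0,\frac12)$ such that, for each $r\in\mathcal S_0$, the set
$$J(r):=\{i:g_i(1)r\ge1-2\beta\}$$
is contained in $I(r')$ for some $r'\in\mathcal S_0$. For each such set we construct an input pulse that moves all its constraints in the safe direction. Related positivity results appear in [14], [17].

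**Lemma 1.** Suppose Assumptions 1 and 3 hold, and let $J=J(r)$ with $r\in\mathcal S_0$. There is a stable rational filter with impulse response $q^J$ such that, for all $i\in J$,
$$(g_i*q^J)_{d_i}\le-1,\qquad (g_i*q^J)_t\le0\quad\forall t.$$

*Proof.* Take $q^\emptyset=0$. Otherwise, by Gordan's alternative, each $\theta\in[0,1]$ has a vector $u$ with $\tilde g_i(\theta)u>0$ for all $i\in J$. A partition of unity makes $u$ continuous in $\theta$, and uniform approximation makes it polynomial.

The polynomial $\Delta(\theta):=\det(I-\theta A)$ is positive on $[0,1]$. Hence the polynomials $\Delta\tilde g_iu$ are positive on $[0,R]$ for some $R>1$. By Bernstein's theorem (see [18]), a polynomial that is positive on $[0,R]$ has positive coefficients in the basis $\theta^j(R-\theta)^{l-j}$, $0\le j\le l$, for every sufficiently large $l$. Fix a common $l$ and call these coefficients $c_{ij}$. For $q^J(\theta):=-c\,\Delta(\theta)u(\theta)/(R-\theta)^l$, we get
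$$g_i(\theta)q^J(\theta)=-c\,\theta^{d_i}\sum_{j=0}^lc_{ij}\Big(\frac{\theta}{R-\theta}\Big)^j .$$
For $c>0$, all Taylor coefficients are nonpositive. Choose $c\ge1/\min_ic_{i0}$. ∎

Choose $c_1>0$ and $\rho\in(0,1)$ such that, for all $i$, $J$ and $t\ge0$,
$$\|q_t^J\|,\quad|(g_i*q^J)_{d_i+t}|,\quad\|f_i^\top CA^{d_i+t}\|,\quad\Big\|\sum_{j>d_i+t}g_{i,j}\Big\|\ \le\ c_1\rho^{2t}. \tag{5}$$
Choose an integer $N\ge1$ with $c_1\rho^N/(1-\rho)\le\frac12$. Finally, choose $\alpha\in(0,1)$ and $\sigma_0>0$ so small that, for all $i$,
$$\alpha N\|g_i(1)\|\operatorname{diam}\mathcal S_0\le\beta,\qquad \sigma_0\tau_i+\Big(\frac12+\frac{c_1}{1-\rho}\Big)\bar\zeta\le\beta, \tag{6}$$
where $\bar\zeta:=\frac{2c_1}{1-\rho}\big(\alpha\operatorname{diam}\mathcal S_0+\sigma_0\max_{w\in\mathcal W}\|B_ww\|\big)$.

### C. Overall scheme

As in [1], references are generated by projected gradient descent,
$$r_t=\Pi_{\mathcal B}\big(r_{t-1}-\gamma\nabla L^s_{t-1}(r_{t-1})\big),\qquad r_0\in\mathcal B,\quad 0<\gamma\le\alpha_v/l_v^2. \tag{7}$$
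Assumption 2 and nonexpansiveness of the projection give $\|r_t-\eta_{t-1}\|^2\le(1-\gamma\alpha_v)\|r_{t-1}-\eta_{t-1}\|^2$. Taking square roots and summing yields
$$\sum_{t=0}^T\|r_t-\eta_t\|+\sum_{t=1}^T\|r_t-r_{t-1}\|\lesssim1+P_T, \tag{8}$$
uniformly in $\mathcal B\subseteq\mathcal S_0$.

> **Algorithm 1.** Start at rest, with $r_0\in\mathcal S_\sigma^{\rm dt}$, $x_0=Sr_0$, $v_0=s_0=r_0$ and $\zeta_0=0$. At each time $t\ge1$:
>
> **[S1]** Compute $r_t$ from (7) with $\mathcal B=\mathcal S^{\rm dt}_\sigma$.
>
> **[S2]** Set $s_t=s_{t-1}+\alpha(r_t-s_{t-1})$.
>
> **[S3]** Set $\zeta_t=\rho\zeta_{t-1}+2c_1e_t$, where $e_t:=\|s_t-s_{t-1}\|+\|x_t-Ax_{t-1}-Bv_{t-1}\|$.
>
> **[S4]** Apply $v_t=s_t+\sum_{j=0}^t\zeta_j\,q^{J(s_j)}_{t-j}$.

The sum in [S4] is the output of a finite bank of stable filters, one for each set $J$. Because of the norms in [S3], the controller retreats in response to both $w$ and $-w$. A linear law cannot do this.

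## IV. THEORETICAL ANALYSIS

### A. Guarantees for Algorithm 1

**Lemma 2.** Suppose Assumptions 1 and 3 hold and $\sigma\le\sigma_0$. Then, with the initialization of Algorithm 1, steps [S2]–[S4] are safe for every sequence $r_t\in\mathcal S^{\rm dt}_\sigma$.

*Proof.* For $t<0$, set $s_t=r_0$ and $w_t=0$. For $t\le0$, set $e_t=\zeta_t=0$. By convexity, $s_t\in\mathcal S_\sigma^{\rm dt}$. Moreover, $e_t=\|s_t-s_{t-1}\|+\|B_ww_{t-1}\|$ and $\zeta_t=2c_1\sum_{j\ge0}\rho^je_{t-j}\le\bar\zeta$.

Fix $i$ and $t$, and let $t':=t-d_i$. Superposition and summation by parts give
$$\begin{aligned}f_i^\top y_t={}&g_i(1)s_{t'}+\sum_{j=0}^{d_i}f_i^\top H_jw_{t-j}\\&+\sum_{j\ge0}\Big[f_i^\top CA^{d_i+j}B_ww_{t'-j-1}-\Big(\sum_{l>d_i+j}g_{i,l}\Big)(s_{t'-j}-s_{t'-j-1})\Big]+\Xi,\end{aligned}$$
where $\Xi:=\sum_{j\ge0}\zeta_{t'-j}\,(g_i*q^{J(s_{t'-j})})_{d_i+j}$. By (5),
$$f_i^\top y_t\le g_i(1)s_{t'}+\sigma\tau_i+\tfrac12\zeta_{t'}+\Xi. \tag{9}$$

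If $g_i(1)s_{t'}\le1-\beta$, then $\Xi\le c_1\bar\zeta/(1-\rho)$ and (6) give $f_i^\top y_t\le1$.

Otherwise, (6) implies $i\in J(s_{t'-j})$ for $0\le j\le N$. Lemma 1 and $\zeta_{t'-j}\le\rho^{-j}\zeta_{t'}$ then yield
$$\Xi\le-\zeta_{t'}+c_1\sum_{j>N}\rho^{j}\zeta_{t'}\le-\tfrac12\zeta_{t'}.$$
Thus (9) gives $f_i^\top y_t\le g_i(1)s_{t'}+\sigma\tau_i\le1$. ∎

**Theorem 1.** Suppose Assumptions 1–3 hold and $\sigma\le\sigma_0$. Then
$$\mathcal S_\sigma=\mathcal S_\sigma^{\rm dt}.$$
Algorithm 1, started at rest, is safe and satisfies (3) with $\mathcal B=\mathcal S_\sigma$. The constants $c_0,c_\eta,c_w$ do not depend on $\sigma$.

*Proof.* For each $r_0\in\mathcal S_\sigma^{\rm dt}$, Lemma 2 provides a safe controller with $(x_0,v_0)=(Sr_0,r_0)$. By (F2), $r_0\in\mathcal S_\sigma$. Together with (4), this proves the equality.

The recursion $s_t-r_t=(1-\alpha)\big[(s_{t-1}-r_{t-1})-(r_t-r_{t-1})\big]$ and (8) give
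$$\sum_{t\le T}\big(\|s_t-r_t\|+\|s_t-s_{t-1}\|\big)\lesssim1+P_T .$$
Let $V:=1+P_T+\sum_{t<T}\|w_t\|$. By [S3], [S4] and (5), we have $\sum_{t\le T}\|v_t-s_t\|\lesssim\sum_{t\le T}\zeta_t\lesssim V$. Furthermore,
$$x_{t+1}-Ss_{t+1}=A(x_t-Ss_t)+B(v_t-s_t)+B_ww_t-S(s_{t+1}-s_t).$$
Since $A$ is Schur stable, $\sum_{t\le T}\|x_t-Ss_t\|\lesssim V$. Hence $\sum_{t\le T}\|(x_t,v_t)-(S\eta_t,\eta_t)\|\lesssim V$, and the Lipschitz property of $L_t$ gives (3). None of the constants involves $\sigma$. ∎

### B. The least tightening for general plants

We now drop Assumption 3. First, we show that $\mathcal S_\sigma$ is the limit for any benchmark. Part (b) uses the tracking law of Blanchini and Miani [19]. Let $\mathcal P:=\sigma\bigoplus_{t\ge0}A^tB_w\mathcal W$ be the minimal compact RPI set.

**Lemma 3.** Suppose Assumptions 1 and 2 hold.

(a) If $\mathcal B\not\subseteq\mathcal S_\sigma$, then every safe controller has linear regret for $w\equiv0$ and a constant quadratic cost.

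(b) Suppose $C\mathcal P\oplus\sigma D_w\mathcal W\subseteq\operatorname{int}\mathcal Y$, which holds for small $\sigma$. Let $\epsilon\in(0,1)$ and $x_0\in(1-\epsilon)\mathcal C_\sigma$. Then some safe controller satisfies (3) with $\mathcal B=(1-\epsilon)\mathcal S_\sigma$. The constants may depend on $\epsilon$ and $\sigma$.

*Proof.* (a) Take $r\in\mathcal B\setminus\mathcal S_\sigma$ and $L_t(x,v)=\|v-r\|^2$. By (F1) and (F2), the averages $(\bar x,\bar v)$ over the first $T$ steps lie in $\mathcal Z_\sigma$. They satisfy $A\bar x+B\bar v-\bar x=(x_T-x_0)/T\to0$, so every limit point of $\bar v$ lies in $\mathcal S_\sigma$. By Jensen's inequality, $\liminf\mathcal R_T/T\ge\operatorname{dist}(r,\mathcal S_\sigma)^2>0$.

(b) Take a centered ellipsoid $\mathcal O$ with $A\mathcal O\subseteq\operatorname{int}\mathcal O$ and $C(\mathcal P\oplus\mathcal O)\oplus\sigma D_w\mathcal W\subseteq\mathcal Y$. Set
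$$\mathcal X:=(1-\epsilon)\mathcal C_\sigma\oplus\epsilon(\mathcal P\oplus\mathcal O),\qquad\mathcal X':=(1-\epsilon)\mathcal C_\sigma\oplus\epsilon(\mathcal P\oplus A\mathcal O)\subseteq\operatorname{int}\mathcal X.$$
The pairs admissible for $\mathcal X'$ form a convex set that contains $(1-\epsilon)\mathcal Z_\sigma\oplus\epsilon\big((\mathcal P\oplus\mathcal O)\times\{0\}\big)$. Thus each $x\in\mathcal X$ belongs to such a pair. Also, $(Sr,r)$ is such a pair for each $r\in\mathcal B$, so $Sr\in\mathcal X'$.

The gauge of $\mathcal X$ centered at $Sr$ is
$$\psi(x,r):=\max_{\|p\|=1}\frac{p^\top(x-Sr)}{h_{\mathcal X}(p)-p^\top Sr}.$$
It is Lipschitz on $\mathcal X\times\mathcal B$, and it is bounded by some $\varrho<1$ on $\mathcal X'\times\mathcal B$.

Generate $r_t$ by (7) and let $\psi_t:=\psi(x_t,r_t)$. Write $x_t=(1-\psi_t)Sr_t+\psi_t\hat x$ with $\hat x\in\mathcal X$, and choose $\hat v$ such that $(\hat x,\hat v)$ is admissible for $\mathcal X'$. Apply $v_t=(1-\psi_t)r_t+\psi_t\hat v$. By convexity, $(x_t,v_t)$ is admissible for $\mathcal X'$, so the controller is safe. The undisturbed successor has gauge at most $\varrho\psi_t$. Hence, for a constant $c$,
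$$\psi_{t+1}\le\varrho\psi_t+c\big(\|w_t\|+\|r_{t+1}-r_t\|\big).$$
Since $\|(x_t,v_t)-(Sr_t,r_t)\|\lesssim\psi_t$, summation and (8) give (3). ∎

It remains to determine $\mathcal S_\sigma$. Fix $r^*\in\mathcal S_0$, and let $x^*:=Sr^*$ and $y^*:=G(1)r^*$. Define
$$\mathcal K:=\Big\{\lambda\in\ell^1:\ \lambda_t\in N_{\mathcal Y}(y^*)\ \ \forall t,\quad\sum_{t\ge0}G_t^\top\lambda_{t+j}=0\ \ \forall j\ge1\Big\}.$$
This shift-invariant cone consists of the weightings of the active constraints over time that no input after time $0$ can influence. For example, let $\theta\in(0,1)$ and $\nu\in N_{\mathcal Y}(y^*)$. Then $(\theta^t\nu)_t\in\mathcal K$ exactly when $\nu^\top G(\theta)=0$.

Let $\bar\lambda:=\sum_t\lambda_t$ and $h(\lambda):=h_{\mathcal W}(\sum_tH_t^\top\lambda_t)\ge0$. On $\mathcal K$, set $U_0:=0$ and
$$U_{j+1}(\lambda):=\sup\Big\{\sum_i\big[h(\lambda^i)+U_j(\mathsf E\lambda^i)\big]:\ \lambda=\sum_i\lambda^i,\ \lambda^i\in\mathcal K\Big\}, \tag{10}$$
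where the sums are finite. The functions $U_j$ increase to a limit $U$. This limit is positively homogeneous and superadditive, and
$$U(\lambda)\ge h(\lambda)+U(\mathsf E\lambda). \tag{11}$$
The splitting in (10) is the concavification known from repeated games [20], and dual recursions for minimax control go back to [21]. The next theorem shows that restricting the recursion to $\mathcal K$ gives the exact first-order tightening.

**Theorem 2.** Suppose Assumption 1 holds. Then $U$ is finite. Let
$$\mathcal D:=\{\delta:\ \bar\lambda^\top G(1)\delta+U(\lambda)\le0\quad\forall\lambda\in\mathcal K\}.$$

(a) For every $\sigma>0$, $\mathcal S_\sigma\subseteq r^*+\sigma\mathcal D$.

(b) If $\delta\in\mathcal D$ and $\epsilon>0$, then $r^*+\sigma(\delta-\epsilon r^*)\in\mathcal S_\sigma$ for all sufficiently small $\sigma>0$.

(c) If a differentiable convex function $L^s$ is minimized over $\mathcal S_0$ at $r^*$, then, as $\sigma\to0$,
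$$\min_{\mathcal S_\sigma}L^s=L^s(r^*)+\sigma\inf_{\delta\in\mathcal D}\nabla L^s(r^*)^\top\delta+o(\sigma).$$

*Proof.* For $\lambda\in\mathcal K$, let $p(\lambda):=\sum_{t\ge0}(CA^t)^\top\lambda_{t+1}$. Then
$$h(\lambda)=h_{\mathcal W}\big(D_w^\top\lambda_0+B_w^\top p(\lambda)\big),\qquad p(\lambda)=A^\top p(\mathsf E\lambda)+C^\top\lambda_1 .$$
The equations defining $\mathcal K$ read $D^\top\lambda_j+B^\top p(\mathsf E^j\lambda)=0$ for $j\ge1$. Define
$$\ell_\lambda(x,v):=\lambda_0^\top(Cx+Dv-y^*)+p(\lambda)^\top(Ax+Bv-x^*).$$
The preceding identities give $\ell_{\mathsf E\lambda}(x,v)=p(\lambda)^\top(x-x^*)$. By iteration, every bounded undisturbed trajectory satisfies
$$\ell_\lambda(x_0,v_0)=\sum_{t\ge0}\lambda_t^\top(y_t-y^*). \tag{12}$$
In particular, $\ell_\lambda(Sr,r)=\bar\lambda^\top G(1)(r-r^*)$ for every $r$.

*Step 1: proof of (a).* We show by induction on $j$ that
$$\ell_\lambda(x,v)+\sigma U_j(\lambda)\le0\qquad\forall(x,v)\in\mathcal Z_\sigma,\ \lambda\in\mathcal K. \tag{13}$$
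For $j=0$, apply (12) to an undisturbed trajectory that remains in $\mathcal Z_\sigma$.

Now let $\lambda=\sum_i\lambda^i$. For each $i$, choose a disturbance in $\sigma\mathcal W$ that attains $\sigma h(\lambda^i)$. Let $y^i$ and $x^i$ be the resulting output and successor of $(x,v)$, and choose $v^i$ with $(x^i,v^i)\in\mathcal Z_\sigma$. Then
$$\ell_{\lambda^i}(x,v)+\sigma h(\lambda^i)=(\lambda_0^i)^\top(y^i-y^*)+\ell_{\mathsf E\lambda^i}(x^i,v^i)\le-\sigma U_j(\mathsf E\lambda^i).$$
Summing over $i$ proves (13) for $j+1$. Taking $(x,v)=(Sr,r)$ and letting $j\to\infty$ proves (a). Since $0\in\mathcal S_\sigma$ for small $\sigma$, it also shows that $U$ is finite.

*Step 2: normals of the sets $\mathcal Z_\sigma$.* We use the following fact.

**(F4)** Let $\mathcal E$ be convex with nonempty interior, let $e^*\in\mathcal E$, and let $\mathcal M$ be compact. If $n^\top m<0$ for all $m\in\mathcal M$ and all nonzero $n\in N_{\mathcal E}(e^*)$, then $e^*+s\mathcal M\subseteq\mathcal E$ for all small $s>0$.

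Indeed, by separation, the ray from $e^*$ in each direction $m$ meets $\operatorname{int}\mathcal E$. The open sets $(\operatorname{int}\mathcal E-e^*)/s$ therefore cover $\mathcal M$, and they increase as $s\downarrow0$.

Take $\mathcal E:=\Gamma\times\mathcal Y$, $e^*:=(x^*,0,y^*)$, $\mathcal N:=N_{\mathcal E}(e^*)$ and $z^*:=(x^*,r^*,0)$. For $w\in\mathcal W$, define the linear map
$$M_w(x,v,\sigma):=(Ax+Bv+\sigma B_ww,\ \sigma,\ Cx+Dv+\sigma D_ww).$$
Then $M_wz^*=e^*$ for all $w$, and
$$Z:=\{(x,v,\sigma):\sigma\ge0,\ (x,v)\in\mathcal Z_\sigma\}=\bigcap_{w\in\mathcal W}M_w^{-1}\mathcal E.$$
Let $\mathcal A:=\{M_w^\top n:w\in\mathcal W,\ n\in\mathcal N,\ \|n\|=1\}$, which is compact. By (F4),
$$a^\top\xi<0\ \ \forall a\in\mathcal A\quad\Longrightarrow\quad z^*+s\xi\in Z\ \text{ for all small }s>0. \tag{14}$$

By (F3), the point $z^0:=(0,0,\sigma_1)$ with small $\sigma_1>0$ satisfies $M_wz^0\in\operatorname{int}\mathcal E$ for all $w$. Thus $a^\top(z^0-z^*)<0$ on $\mathcal A$, and the convex cone generated by $\mathcal A$ is closed.

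This cone contains $N_Z(z^*)$. Otherwise, separation gives $\pi\in N_Z(z^*)$ and $\xi$ with $\pi^\top\xi>0\ge a^\top\xi$ for all $a\in\mathcal A$. Adding a small multiple of $z^0-z^*$ to $\xi$ makes both inequalities strict. Then (14) contradicts $\pi\in N_Z(z^*)$.

*Step 3: from normals to sequences.* We claim that each $(p,\omega,\nu)\in\mathcal N$ has a $\lambda\in\mathcal K$ with
$$\lambda_0=\nu,\qquad p(\lambda)=p,\qquad\omega\le U(\mathsf E\lambda). \tag{15}$$
First, (F3) shows that all elements of $\mathcal N$ satisfy
$$c_*\|p\|\le p^\top x^*,\qquad c_*\omega\le p^\top x^*,\qquad c_*\|\nu\|\le\nu^\top y^*. \tag{16}$$

By maximality of $\mathcal C_\sigma$, $(x,v,\sigma)\in Z$ implies $(x,\sigma)\in\Gamma$. Hence $(p,0,\omega)\in N_Z(z^*)$. Step 2 provides finitely many $(p_b,\omega_b,\nu_b)\in\mathcal N$ and $w_b\in\mathcal W$ with
$$\begin{gathered}p=\sum_b(A^\top p_b+C^\top\nu_b),\qquad0=\sum_b(B^\top p_b+D^\top\nu_b),\\ \omega=\sum_b\big[\omega_b+(B_w^\top p_b+D_w^\top\nu_b)^\top w_b\big].\end{gathered} \tag{17}$$
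Call these triples the children of $(p,\omega,\nu)$. Repeating the construction gives a tree.

For a node $a$, let $\lambda^a_t$ and $\pi_t^a$ be the sums of the $\nu$-components and the $p$-components over the nodes $t$ levels below $a$. Then
$$\pi_t^a=A^\top\pi_{t+1}^a+C^\top\lambda_{t+1}^a,\qquad0=B^\top\pi^a_{t+1}+D^\top\lambda^a_{t+1}.$$
Pairing these equations with $x^*$ and $r^*$ and adding them gives
$$(\pi_t^a)^\top x^*=(\pi_{t+1}^a)^\top x^*+(\lambda^a_{t+1})^\top y^*.$$
By (16), $\lambda^a$ is summable and $\pi^a$ is bounded. Since $A$ is Schur stable, $\pi_t^a=p(\mathsf E^t\lambda^a)\to0$. It follows that $\lambda^a\in\mathcal K$.

By construction, $\mathsf E\lambda^a$ is the sum of $\lambda^b$ over the children $b$ of $a$. Moreover, (17) gives $\omega_a\le\sum_b[\omega_b+h(\lambda^b)]$. Starting from (16) and using (10), induction on $j$ yields, for all nodes,
$$\omega_a\le U_j(\mathsf E\lambda^a)+(\pi_j^a)^\top x^*/c_*.$$
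Letting $j\to\infty$ at the root proves (15).

*Step 4: proof of (b) and (c).* Let $\delta':=\delta-\epsilon r^*$ and $\xi:=(S\delta',\delta',1)$. Take a nonzero $n=(p,\omega,\nu)\in\mathcal N$, any $w\in\mathcal W$, and $\lambda$ from (15). By (11) and (12),
$$n^\top M_w\xi\le\bar\lambda^\top G(1)\delta'+h(\lambda)+\omega\le\bar\lambda^\top G(1)\delta'+U(\lambda)\le-\epsilon\bar\lambda^\top y^*.$$
If $\lambda\ne0$, the right side is negative by (16). If $\lambda=0$, then $p=0$, $\nu=0$ and $n^\top M_w\xi=\omega<0$. Thus (14) gives $z^*+\sigma\xi\in Z$ for small $\sigma$, which is (b).

In (c), the lower bound follows from (a) and convexity. The upper bound follows from (b) and differentiability, on letting $\epsilon\to0$. ∎

As a first consequence, Assumption 3 is the exact condition for dead-time tightening in the nondegenerate case.

**Corollary 1.** Suppose Assumption 1 holds, $\mathcal Y$ is a polytope, and $B_w$ has full row rank. Suppose the rows $g_i(1)$, $i\in I(r)$, are linearly independent for each $r\in\mathcal S_0$. Then $\mathcal S_\sigma=\mathcal S^{\rm dt}_\sigma$ for all small $\sigma$ if and only if Assumption 3 holds.

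*Proof.* Sufficiency was shown in Theorem 1, where the set equality does not use Assumption 2. Suppose Assumption 3 fails at $r^*$, $\theta$ and $\nu$.

For $j\le d_i$, let $\iota^{i,j}\in\mathcal K$ equal $f_i$ at time $j$ and zero elsewhere. By (11), $U(\iota^{i,d_i})\ge\tau_i$. Define
$$\lambda_t:=\sum_{i\in I(r^*),\ d_i<t}\nu_i\theta^{t-d_i-1}f_i .$$
For $j\ge1$, we have $\sum_t\lambda_{t+j}^\top G_t=\theta^{j-1}\sum_i\nu_i\tilde g_i(\theta)=0$, so $\lambda\in\mathcal K$. Moreover, $\mathsf E\lambda=\theta\lambda+\sum_i\nu_i\iota^{i,d_i}$. Superadditivity and (11) give
$$(1-\theta)U(\lambda)\ge h(\lambda)+\sum_i\nu_i\tau_i. \tag{18}$$
Since $(1-\theta)\bar\lambda=\sum_i\nu_if_i$, Theorem 2(a) shows that
$$\sum_i\nu_i\big(1-\sigma\tau_i-g_i(1)r\big)\ge\sigma h(\lambda)\qquad\forall r\in\mathcal S_\sigma. \tag{19}$$

We have $\lambda_0=0$, and (12) applied to the zero trajectory gives $p(\lambda)^\top x^*=\bar\lambda^\top y^*>0$. Hence $B_w^\top p(\lambda)\ne0$ and $h(\lambda)>0$. By linear independence, for small $\sigma$ the set $\mathcal S_\sigma^{\rm dt}$ contains a point at which the left side of (19) vanishes. This point is not in $\mathcal S_\sigma$. ∎

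### C. When is linear feedback optimal?

Suppose that $N_{\mathcal Y}(y^*)$ is a ray, generated by $f$ with $f^\top y^*=1$. This covers one active facet as well as a smooth boundary point. Suppose also that the row $g(\theta):=f^\top G(\theta)$ has no zero on the unit circle. Define $d$ and $\tau$ as in Section III-A. Let
$$\chi(\theta)=\theta^k-\sum_{j<k}a_j\theta^j$$
have as its roots the zeros of $\theta g(\theta)$ in the open unit disc, with multiplicities. Let $\mathcal L$ be the $k$-dimensional space of real sequences with $\mu_{t+k}=\sum_ja_j\mu_{t+j}$. Write $b_t:=H_t^\top f$ and $\langle\mu,b\rangle:=\sum_t\mu_tb_t$.

By Bézout's identity, $\theta g/\chi$ has a stable rational right inverse. Summable inputs after time $0$ therefore generate exactly the responses $\chi*\ell^1$, whose annihilator is $\mathcal L$. Hence, after dropping the factor $f$, the cone $\mathcal K$ consists of the *nonnegative sequences in $\mathcal L$*. Theorem 2 gives
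$$\mathcal D=\{\delta:g(1)\delta\le-\kappa\},\qquad\kappa:=\sup\{U(\lambda):\lambda\in\mathcal K,\ \bar\lambda=1\}.$$

By (2) and (F4), parts (a) and (b) of Theorem 2 hold for $\mathcal S_\sigma^{\rm lin}$ with $\kappa$ replaced by
$$\kappa_{\rm lin}:=\inf\Big\{\sum_th_{\mathcal W}(\phi_t):\ \phi\in\ell^1,\ \langle\mu,\phi\rangle=\langle\mu,b\rangle\ \ \forall\mu\in\mathcal L\Big\}\ \ge\kappa .$$
For $\mathcal W=[-1,1]$, Hahn–Banach duality gives the classical formula [9]
$$\kappa_{\rm lin}=\max\{\langle\mu,b\rangle:\mu\in\mathcal L,\ \|\mu\|_\infty\le1\}. \tag{20}$$

We call $(b,\mathcal W)$ with $\mathcal W=-\mathcal W$ a *channel*. Every finitely supported $b$ occurs without changing $g$: let $w$ act on the output through a shift register whose states have their own, inactive, bounds.

**Theorem 3.** Suppose Assumption 1 holds, $N_{\mathcal Y}(y^*)$ is a ray, and $g$ has no zero on the unit circle. Let $\varrho$ be the largest modulus of a root of $\chi$.

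(a) $\kappa=\kappa_{\rm lin}$ for all channels if and only if $a_j\ge0$ for all $j$.

(b) There is a constant $c$ with $\kappa_{\rm lin}\le c\,\kappa$ for all channels if and only if $\varrho$ is a root of $\chi$ and no root of modulus $\varrho$ has larger multiplicity. Otherwise, some channel has $\kappa=0<\kappa_{\rm lin}$.

(c) $\kappa=\tau$ for all channels if and only if $\chi$ has no positive root.

*Proof.* Extend $h(\mu)=h_{\mathcal W}(\langle\mu,b\rangle)$ to a seminorm on $\mathcal L$. For $0\le j<k$, let $e^j\in\mathcal L$ have entry $1$ at time $j$ and $0$ at the other times below $k$. The sequence with $\phi_j=\langle e^j,b\rangle$ for $j<k$ and zero afterwards is feasible in the definition of $\kappa_{\rm lin}$. Thus
$$\kappa_{\rm lin}\le\sum_{j<k}h(e^j). \tag{21}$$

(a) Suppose all $a_j\ge0$. Then $e^j\in\mathcal K$ and $\mathsf Ee^j=e^{j-1}+a_je^{k-1}$, where $e^{-1}:=0$. By (11),
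$$U(e^j)\ge h(e^j)+U(e^{j-1})+a_jU(e^{k-1}).$$
Summing over $j$ gives $\chi(1)U(e^{k-1})\ge\sum_jh(e^j)$. Summing the recurrence for $e^{k-1}$ over $t$ gives $\chi(1)\sum_te_t^{k-1}=1$. Hence $\kappa\ge\sum_jh(e^j)\ge\kappa_{\rm lin}$.

For the converse, take $\mathcal W=[-1,1]$. For $\lambda\in\mathcal K$, let $\hat\lambda:=\sum_{t\ge0}\mathsf E^t\lambda\in\mathcal K$ be the sequence of its tail sums. The function
$$\Phi(\mu):=\max\{\langle\mu^+-\mu^-,b\rangle:\ \mu^\pm\in\mathcal K,\ \mu^++\mu^-=\mu\}$$
is superadditive on $\mathcal K$ and dominates $h$. Induction in (10) therefore gives $U(\lambda)\le\Phi(\hat\lambda)$. Consequently, $\kappa\le\max_{\mu\in\mathcal M}\langle\mu,b\rangle$ for the compact convex set
$$\mathcal M:=\{\mu^+-\mu^-:\ \mu^\pm,\lambda\in\mathcal K,\ \bar\lambda=1,\ \mu^++\mu^-=\hat\lambda\}.$$
If $\kappa=\kappa_{\rm lin}$ for all $b$, then (20) shows that $\mathcal M$ contains the unit ball of $(\mathcal L,\|\cdot\|_\infty)$.

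A nonzero $\lambda\in\mathcal L$ cannot vanish at all times below $k$. Thus each $\mu\in\mathcal M$ satisfies $\sup_{t\ge k}|\mu_t|\le\hat\lambda_k<1$. It follows that every element of $\mathcal L$ attains its supremum norm at a time below $k$.

Fix $j$, and let $\mu\in\mathcal L$ equal $1$ at time $j$ and $-1$ at the other times below $k$. Then $\|\mu\|_\infty=1$, so $\mu=\mu^+-\mu^-$ with $\mu^\pm\in\mathcal K$ and $\mu^++\mu^-\le1$. This forces $\mu^+=e^j$. Therefore $a_j=e_k^j\ge0$.

(b) We first recall a standard observation. Let $\lambda\in\mathcal K$ have infinite support, and expand it, for large $t$, in terms $t^l\theta^t$. Let $\vartheta$ be the largest modulus that occurs, and let $l$ be the largest power that occurs at this modulus. *Then the term $t^l\vartheta^t$ itself occurs.*

Indeed, $\lambda_t/(t^l\vartheta^t)=\Theta_t+o(1)$ for a nonzero real trigonometric sum $\Theta$ with $\liminf\Theta_t\ge0$. If $\Theta$ had no constant term, its mean would be zero. The means of $|\Theta|$ and $\Theta^2$ would then vanish too, which is impossible.

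Suppose the root condition in (b) fails, and let $l+1$ be the largest multiplicity at modulus $\varrho$. By the observation, no element of $\mathcal K$ contains a term $t^l\theta^t$ with $|\theta|=\varrho$. So $\mathcal K$ lies in a proper subspace of $\mathcal L$. Choose a finitely supported scalar $b$ that annihilates $\mathcal K$ but not $\mathcal L$. Then $U=0$ and $\kappa=0$, while $\kappa_{\rm lin}>0$ by (20).

Suppose the root condition holds. If $\varrho=0$, part (a) applies. Otherwise, let $\varrho$ have multiplicity $l+1$. A multiple of the positive sequence $(t+1)^l\varrho^t\in\mathcal L$ dominates any given element of $\mathcal L$. Hence $\mathcal K$ contains a basis $\lambda^1,\dots,\lambda^k$ of $\mathcal L$ with $\bar\lambda^i=1$. We have $h(\lambda^i)\le\kappa$ by (11). Expanding each $e^j$ in this basis and using (21) gives $\kappa_{\rm lin}\le c\,\kappa$, with $c$ depending only on $\chi$.

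(c) The unit impulse at time $d$ lies in $\mathcal K$, so (11) gives $\kappa\ge\tau$. If $\chi$ has no positive root, the observation shows that every $\lambda\in\mathcal K$ has finite support. This support lies in $\{0,\dots,d\}$, because the root $0$ has multiplicity $d+1$. Induction in (10) gives $U(\lambda)\le\sum_t\hat\lambda_th_{\mathcal W}(b_t)\le\bar\lambda\tau$, so $\kappa=\tau$.

If $\chi$ has a positive root, the calculation leading to (18) gives $\kappa\ge\tau+h(\lambda)$ for the sequence $\lambda$ used there. This exceeds $\tau$ when $b$ is the unit impulse at time $d+1$. ∎

## V. EXAMPLES

**The robot of [1].** Only position limits can be active at steady state, at most one per axis. The position map has dead time $2$ and no finite zeros, so Assumption 3 holds. For small disturbances, Theorem 1 replaces the infinite sum that defines the RPI tightening by three terms per constraint.

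**A large gap at a large disturbance.** Consider $x_{t+1}=-zx_t+u_t+w_t$ with $z>1$, $|u_t|\le1$, $|x_t|\le2/(z-1)$ and $|w_t|\le\sigma\le1/z$.

The largest value $c$ of $|x|$ on an RCI set satisfies $zc-1+\sigma\le c$. The symmetric interval with equality is RCI, so $\mathcal C_\sigma$ has radius $(1-\sigma)/(z-1)$. A steady input $\bar u$ has state $\bar u/(1+z)$, and it is sustainable exactly when
$$|\bar u|\le\min\Big\{1,\ \frac{z+1}{z-1}(1-z\sigma)\Big\}.$$
Under a linear law, the response $\phi$ of $u$ to a unit disturbance must satisfy $\sum_{t\ge1}(-z)^{-t}\phi_t=-1$. Hence $\|\phi\|_1\ge z$ and $|\bar u|\le1-z\sigma$.

For $z=1.02$ and $z\sigma=100/101$, linear tightening retains at most $1/101$ of the range of steady states, whereas nonlinear feedback retains all of it. If the pole $-z$ is replaced by $+z$, both ranges equal $|\bar u|\le1-z\sigma$, in agreement with Theorem 3(a).

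**A double positive zero.** Let $\chi=\theta(\theta-\frac12)^2$, $b=(0,-\frac12,1,0,\dots)$ and $\mathcal W=[-1,1]$. The cone $\mathcal K$ is generated by
$$(1,0,0,\dots),\qquad(0,1,\tfrac12,\tfrac14,\dots),\qquad(0,0,1,1,\tfrac34,\tfrac12,\dots).$$
The function $h$ is linear on $\mathcal K$, with values $0,0,1$ on these generators, and $h(\mathsf E\lambda)=h(\lambda)/2$. Thus $U=2h$. The third generator has sum $4$, so $\kappa=\frac12$.

On $\mathcal L$ we have $\langle\mu,b\rangle=\mu_3-\mu_1/4$. Therefore (20) gives $\kappa_{\rm lin}=\frac54$, attained at $\mu=(0,-1,\frac34,1,\frac{13}{16},\dots)$. Nonlinear feedback gains a factor $2.5$, although both nonzero roots of $\chi$ are positive.

**The remainder in Theorem 2.** Let $z_1>z_2>1$, and consider
$$x^1_{t+1}=z_1x^1_t+u_t,\qquad x^2_{t+1}=-z_2x_t^2+u_t+w_t,$$
with $|u_t|\le1$, $|w_t|\le\sigma$ and loose state bounds. At $\bar u=1$, we have $\chi=\theta(\theta-1/z_1)(\theta+1/z_2)$. The cone $\mathcal K$ is generated by $(1,0,\dots)$ and $(0,z_1^{-1},z_1^{-2},\dots)$. Since $w$ does not enter $x^1$, the function $h$ vanishes on both, and $\kappa=0$.

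Now let $\bar u=1-\epsilon$ be sustainable, apply the single disturbance $w_0=\sigma$, and write $m_t:=1-u_t\in[0,2]$. Boundedness of the states requires
$$\sum_{t\ge1}z_1^{-t}(m_t-\epsilon)=0,\qquad\sum_{t\ge1}(-z_2)^{-t}(m_t-\epsilon)=\sigma.$$
The first equation gives $m_t\le\min\{2,\epsilon z_1^t/(z_1-1)\}$. Splitting the second sum at $z_1^t=1/\epsilon$ then yields $\epsilon\ge c\,\sigma^{\ln z_1/\ln z_2}$ for some $c>0$. The exponent can be arbitrarily close to $1$. Hence the $o(\sigma)$ in Theorem 2 cannot be replaced by a fixed higher power of $\sigma$ for all plants.

## VI. CONCLUSION

We determined, to first order in the disturbance size, the largest set of steady states against which a safe controller can achieve the regret bound of [1]. For polytopic constraints under Assumption 3 and small disturbances, this set is known exactly, and an explicit controller attains it. For one active constraint without zeros on the unit circle, the coefficients and roots of one polynomial decide how conservative linear tightening is.

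The results assume a measured state, and we have not optimized $c_w$. A smaller tightening is therefore guaranteed to lower the long-run cost only if the disturbances and the cost variation are small on average. Open problems include the optimal trade-off between the tightening and $c_w$, and the least tightening under output feedback.
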